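\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\title{Unmixing compound Poisson superpositions of Ornstein-Uhlenbeck processes from trading volume: a sharp threshold at half a shock per observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\proof{\noindent\textbf{Proof:~}}
\def\qed{\mbox{}\hfill$\Box$\medskip}
\def\inlawto{\stackrel{\mathcal D}{\longrightarrow}}
\def\mm{\mathsf m}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
We study a Barndorff-Nielsen and Shephard model whose variance is proportional to trading volume. The volume is a compound Poisson superposition of Ornstein-Uhlenbeck processes, so every shock decays at its own random rate. The rates have an unknown bounded density, and our moment conditions admit long memory. The instantaneous volume is observed without error at $n$ points of a fixed grid. If on average less than half a shock arrives per observation, we construct an estimator that recovers the arrival interval, the size at the next grid point and the rate of all but a vanishing fraction of the shocks. The distribution function of the rates is then estimated at rate $\sqrt n$, with the same Brownian bridge limit as if the rates had been observed, and martingale estimating functions of the shocks become feasible. If more than half a shock arrives per observation, no estimator recovers a positive fraction of the shocks with vanishing error, even if it also uses the stock returns.
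\end{abstract}

\subsubsection*{KEYWORDS:}
SupOU processes, trading intensity, long memory, martingale estimating functions, sampling threshold

\section{Introduction}

Barndorff-Nielsen and Shephard \cite{BNS} describe the variance of an asset by a positive Ornstein-Uhlenbeck (OU) process with jumps. Hubalek and Posedel \cite{HP}, following Lindberg \cite{Lin}, take this variance to be a multiple of an observable trading intensity. The observations are then Markovian, and martingale estimating functions give an explicit estimator. On stock data their model fails mainly on the autocorrelation of the volume. They name superposition of OU processes as the remedy, and leave open how their method could be extended to it. The obstacle is that only the sum of the components is observed, so the conditional moments depend on a hidden state.

For the continuous superpositions, or supOU processes, of \cite{BN}, that state is infinite dimensional. The main unknown is the mixing distribution $F$ of the decay rates. Bayesian simulation methods are developed in \cite{GS,Gri}. For parametric $F$, moment estimators are consistent \cite{STW}, and they are asymptotically normal when the dependence decays fast enough \cite{CS}. The nonparametric estimators of the disaggregation literature \cite{LOPV,PPS} invert sample autocovariances, which is a severely ill-posed moment problem. A Brownian bridge limit is available for panel data, where the components are observed separately \cite{LPPS}. We know of no published nonparametric $\sqrt n$ result when only the sum is observed, at a fixed frequency.

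We work with compound Poisson superpositions whose rates have a bounded density, under the moment conditions of Assumption~\ref{ass} and with exact observations. Let $c$ be the mean number of shocks per observation. There are three contributions. First, for $c<1/2$ we take the sum apart, shock by shock, with an estimator that needs no knowledge of the model parameters. Secondly, and again for $c<1/2$, we reproduce the empirical distribution function of the hidden rates up to an error $n^{-1+\eta}$, for every $\eta>0$. This gives $\sqrt n$ inference for $F$ even under long memory. It also makes martingale estimating functions available for these superpositions. Thirdly, we show that the shocks cannot be recovered when $c>1/2$, and that returns do not change this.

Some of the ideas have precedents. For a single positive OU process, ratios of successive observations determine the rate with great accuracy \cite{JMV,BDY}. Comparing unknowns with observations is the principle of sampling at the rate of innovation \cite{VMB,GTE,ME} and of analog compression \cite{WV}. Those works use designed measurements or reduce the signal to finite segments. Here the measurements are given, the number of shocks in an interval is unbounded, and every observation contains infinitely many old shocks. Our treatment of a finite stretch is a quantitative form of the tangency argument for secant varieties that goes back to Terracini, see \cite{CC}. The main work is to show that errors do not build up from one stretch to the next.

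Section~\ref{model} sets up the model. Section~\ref{main} defines the estimator and derives its asymptotics. Section~\ref{converse} proves the converse. The two appendices prove the stability result on which Section~\ref{main} rests.

\section{The model}\label{model}
\subsection{The continuous time model}
\subsubsection{The general setting}

The unit of time is the distance between two observations. Let $(s_k,x_k,\lambda_k)$ be the points of a Poisson process on $\mathbb R\times(0,\infty)^2$ with intensity $c\,ds\,Q(dx,d\lambda)$, where $c>0$ and $Q$ is a probability measure. We call these points \emph{shocks}. The volume $\tau$ and the logarithmic price $X$ are given by
\begin{align}
\tau(t)&=\sum_{s_k\le t}x_ke^{-\lambda_k(t-s_k)},\\
dX(t)&=(\mu+\beta\tau(t-))\,dt+\sigma\sqrt{\tau(t-)}\,dW(t)+\rho\,dZ(t).
\end{align}
Here $\sigma>0$, $Z(t)=\sum_{0<s_k\le t}x_k$, and $W$ is an independent Brownian motion. If $\lambda$ is constant, this is the compound Poisson case of the model in \cite{HP}. We write $F$ for the distribution function of $\lambda$ under $Q$. The following assumption is in force throughout.

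\begin{assumption}\label{ass}
$F$ has a bounded density, and for some $p\in(0,1]$
\[
E_Q\big[x+x^{-p}+e^{p\lambda}+(1+x)\lambda^{-1-p}\big]<\infty .
\]
\end{assumption}

Sizes and rates may be dependent. The process $\tau$ is stationary with finite mean $cE[x/\lambda]$. The letter $C$ denotes positive constants that depend only on the model and may change from place to place.

\subsubsection{The $\Gamma$-supOU model}\label{gamma}

Let $x$ be exponential with parameter $\alpha$. Let $\lambda$ be independent of $x$ and gamma distributed with shape $1+\vartheta$ and rate $b$, where $\vartheta,b>0$. Then $\tau(0)\sim\Gamma(cb/\vartheta,\alpha)$, and the autocorrelation function is $(1+t/b)^{-\vartheta}$. The volume has long memory when $\vartheta\le1$. Assumption~\ref{ass} holds with any $p<\min(1,\vartheta,b)$.

\subsection{Discrete observations}

We observe $\tau_i=\tau(i)$ and $X_i=X(i)-X(i-1)$ for $i=1,\dots,n$. Put
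\[
t_k=\lceil s_k\rceil,\qquad a_k=x_ke^{-\lambda_k(t_k-s_k)},\qquad \gamma_k=e^{-\lambda_k}.
\]
We call $t_k$ the \emph{arrival index} and $a_k$ the \emph{amplitude}. Then
\begin{equation}
\tau_j=\sum_ka_kv_j(t_k,\gamma_k),\qquad v_j(t,\gamma)=\gamma^{j-t}1_{\{j\ge t\}},
\end{equation}
with the convention $0^0=1$. We write $\dot v$ for the derivative of $v$ in $\gamma$.

The numbers of shocks with given arrival indices are independent Poisson variables with mean $c$. Shocks with equal index are put in random order, so that, given these numbers, the pairs $(a_k,\gamma_k)$ are iid. Given $(x,\lambda)$, the variable $\log a$ is uniform on $[\log x-\lambda,\log x]$. Hence
\begin{gather}
(a,\gamma)\text{ has a density bounded by }C/(a\gamma\lambda),\label{dens}\\
P\big(|\log a|+|\log\lambda|+\lambda>u\big)\le Ce^{-u/C}.\label{tail}
\end{gather}

\section{The estimation procedure}\label{main}
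\subsection{Cycles and the definition of the estimator}

A \emph{configuration} $\omega$ is a family of triples $(t_k,a_k,\gamma_k)\in\{1,2,\dots\}\times[0,\infty)\times[0,1]$, finitely many for each arrival index. Its \emph{signal} is $S(\omega)=\sum_ka_kv(t_k,\gamma_k)$. Each shock brings two unknowns and each observation one equation. This suggests the times
\begin{equation}
n_m=\min\big\{j\ge0:\ j-2\,\#\{k:t_k\le j\}=m\big\},\qquad m\ge0 .
\end{equation}
The $m$th \emph{cycle} is the interval $(n_{m-1},n_m]$ together with its shocks. A cycle with $N$ shocks has length $2N+1$. Counted from the start of the cycle, its arrival indices satisfy
\begin{equation}\label{pattern}
1\le t_1\le\dots\le t_N,\qquad t_k\le 2k-1 .
\end{equation}
We call such a sequence a \emph{pattern}.

The \emph{Poisson configuration} consists of the true shocks with $t_k\ge1$. If $c<1/2$, its cycles are iid. Their lengths have exponential tails, because $n_1>j$ requires at least $j/2$ shocks up to time $j$. Given the patterns, the pairs $(a_k,\gamma_k)$ are still iid.

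Let
\[
\epsilon=1/\log n,\qquad r(j)=\exp\sqrt{\log j},\qquad s=\min\{i\ge1:\tau_i\le\epsilon\}.
\]
A configuration $\omega'$ with arrival indices at most $n-s$ \emph{fits} if
\begin{equation}\label{fit}
0\le\tau_{s+j}-S_j(\omega')\le\epsilon^{1/3}e^{-2r(j)},\qquad 1\le j\le n-s .
\end{equation}
The estimator is a fitting configuration whose cycles end as early as possible. That is, it minimizes $(n_1,n_2,\dots)$ lexicographically, where entries beyond the horizon $n-s$ are replaced by $\infty$. For given arrival indices the fitting configurations form a compact semialgebraic set, so a measurable choice exists.

We \emph{report} the shocks in the completed cycles of this configuration, shifted back to the original time axis, as $(\hat t_k,\hat a_k,\hat\lambda_k)$ with $\hat\lambda_k=-\log\hat\gamma_k$. If $s\ge n$ or nothing fits, we report nothing.

\subsection{Consistency and asymptotic normality}

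We first show that the shocks before $s$ stay within the tolerance in (\ref{fit}).

\begin{lemma}\label{start}
With probability tending to one, $s\le(\log n)^C$ and
\[
O_j:=\sum_{t_k\le s}a_k\gamma_k^{s+j-t_k}\le\epsilon^{1/3}e^{-2r(j)}\qquad\text{for all }j\ge1 .
\]
\end{lemma}

\proof For $u\ge2$ we have
\[
-\log Ee^{-u\tau_0}\le cE\int_0^\infty\min(1,uxe^{-\lambda t})\,dt\le C\log u .
\]
Taking $u=\epsilon^{-2}$ gives $P(\tau_0\le\epsilon/2)\ge\epsilon^{C_0}$ for some $C_0$ and all small $\epsilon$. In particular $s<\infty$ almost surely, by ergodicity.

For an integer $T$, split $\tau_{iT}$ into the contribution of the shocks in $((i-1)T,iT]$ and the rest. The first parts are iid, and each is at most $\epsilon/2$ with probability at least $\epsilon^{C_0}$. The second parts have mean $cE[xe^{-\lambda T}/\lambda]\le CT^{-p}$. Take $T=\lceil\epsilon^{-(C_0+3)/p}\rceil$ and consider $i\le\epsilon^{-C_0-1}$. With probability tending to one, some first part and all second parts are at most $\epsilon/2$. This proves the bound on $s$.

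Next let $\phi(i,a,\lambda)\ge0$ be nonincreasing in $i$. Adding a shock with index $t$ changes $s$ to some $s^+\ge s$, and $s^+=s$ if $t>s$. The Mecke formula \cite[Theorem~4.1]{LP} therefore gives
\begin{equation}\label{mecke}
E\sum_{t_k\le s}\phi(s-t_k,a_k,\lambda_k)=c\sum_{t\in\mathbb Z}E\big[\phi(s^+-t,a,\lambda);\,t\le s^+\big]\le c\sum_{i\ge0}E\phi(i,a,\lambda).
\end{equation}
Let $w(\lambda)=\sup_je^{4r(j)-\lambda j}$. Since $r$ grows more slowly than any power, $\log^+w(\lambda)\le C\lambda^{-p/2}$. The variable $O^*=\sup_je^{4r(j)}O_j$ is at most $\sum_{t_k\le s}a_kw(\lambda_k)\gamma_k^{s-t_k}$. Apply (\ref{mecke}) to $\phi=\log(1+aw(\lambda)e^{-\lambda i})$. By subadditivity of $\log(1+\cdot)$,
\[
E\log(1+O^*)\le CE\big[(1+\lambda^{-1})(1+\log^+(aw(\lambda)))^2\big]\le CE\big[(1+\lambda^{-1})(1+x+\lambda^{-p})\big]<\infty .
\]
Thus $O^*$ is tight as $n\to\infty$. Since also $O_j\le\tau_s\le\epsilon$, we get $O_j\le(\epsilon O^*)^{1/2}e^{-2r(j)}$. \qed

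The next result is the core of the paper. Its proof is given in Appendix~\ref{appB}.

\begin{proposition}\label{stab}
Let $c<1/2$ and let $\omega$ be the Poisson configuration. There is a random variable $\delta_0(\omega)>0$ such that almost surely the following holds for every horizon $n$ and every configuration $\omega'$. Suppose that
\[
|S_j(\omega')-S_j(\omega)|\le\delta_0e^{-2r(j)},\qquad 1\le j\le n,
\]
and that the cycle ends of $\omega'$ are lexicographically no later than those of $\omega$, with entries beyond $n$ replaced by $\infty$. Then $\omega'$ and $\omega$ complete the same number of cycles by time $n$, with the same patterns. After relabelling shocks with equal index, the shocks in these cycles satisfy
\begin{equation}\label{dk}
d_k:=|a_k'-a_k|+|\gamma_k'-\gamma_k|\le\tfrac14\min(a_k,\gamma_k,\gamma_k\lambda_k)\,e^{-r(t_k)} .
\end{equation}
\end{proposition}

\begin{theorem}\label{recover}
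Let Assumption~\ref{ass} hold and let $c<1/2$. With probability tending to one, $s\le(\log n)^C$, and for some $n'\in[n-C\log n,n]$ the reported shocks correspond one to one to the true shocks with $s<t_k\le n'$, in such a way that
\begin{equation}\label{err}
\hat t_k=t_k,\qquad\Big|\frac{\hat a_k}{a_k}-1\Big|+\Big|\frac{\hat\lambda_k}{\lambda_k}-1\Big|\le e^{-r(t_k-s)} .
\end{equation}
\end{theorem}

Note that $e^{-r(j)}$ decreases faster than any power of $j$.

\medskip
\proof Since $s$ is a stopping time, the shocks after $s$, shifted by $s$, form a copy $\omega$ of the Poisson configuration. With probability tending to one, its restriction to the horizon fits by Lemma~\ref{start}, and $\epsilon^{1/3}\le\delta_0(\omega)$. On this event Proposition~\ref{stab} applies to the estimator, and (\ref{dk}) implies (\ref{err}). Finally, with probability tending to one, none of the first $n$ cycles is longer than $C\log n$. \qed

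Let $N_n$ be the number of true shocks with $1\le t_k\le n$, and let $F_n$ be the empirical distribution function of their rates. Let $\hat N_n$ and $\hat F_n$ be the same quantities for the reported shocks. We also consider the estimating functions
\[
\Phi_n=\sum_{1\le t_k\le n}\phi(a_k,\lambda_k)-ncE\phi(a,\lambda),\qquad
\hat\Phi_n=\sum_k\phi(\hat a_k,\hat\lambda_k)-ncE\phi(a,\lambda).
\]
Here $\phi$ is continuously differentiable, and $|\phi|+a|\partial_a\phi|+\lambda|\partial_\lambda\phi|$ is bounded by a polynomial in $|\log a|$, $|\log\lambda|$ and $\lambda$. The function $\Phi_n$ is a martingale but involves hidden variables. The function $\hat\Phi_n$ involves only the data and the parameters.

\begin{theorem}\label{clt}
Let Assumption~\ref{ass} hold and let $c<1/2$. For every $\eta>0$,
\begin{equation}\label{oracle}
|\hat N_n-N_n|+n\sup_z|\hat F_n(z)-F_n(z)|+|\hat\Phi_n-\Phi_n|=o_P(n^\eta).
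\end{equation}
Consequently $n^{-1/2}\hat\Phi_n\inlawto N(0,cE\phi^2)$, and, with the supremum norm in the second component,
\begin{equation}
\sqrt n\,\big(\hat N_n/n-c,\ \hat F_n-F\big)\inlawto\big(c^{1/2}\mathcal Z,\ c^{-1/2}\,\mathbb B\circ F\big),
\end{equation}
where $\mathcal Z$ is standard normal and $\mathbb B$ is an independent Brownian bridge.
\end{theorem}

\proof By Theorem~\ref{recover} only $O_P((\log n)^C)$ shocks are missed. By (\ref{tail}), with probability tending to one, all $N_n$ shocks have $|\log a_k|+|\log\lambda_k|+\lambda_k\le C\log n$. Moreover $E\sum_{t_k>s}e^{-r(t_k-s)}=c\sum_je^{-r(j)}<\infty$. The mean value theorem now bounds $|\hat\Phi_n-\Phi_n|$ in probability by a power of $\log n$.

For large $n$, the reported shocks with $t_k-s\ge n^{\eta/2}$ have $|\hat\lambda_k-\lambda_k|\le n^{-4}$. Since $F$ has a bounded density, the $N_n$ true rates are at least $n^{-3}$ apart with probability tending to one. For each $z$, at most one of these shocks is then placed on the wrong side of $z$. There are $O_P(n^{\eta/2})$ other shocks, and (\ref{oracle}) follows.

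The limit statements hold for $\Phi_n$, $N_n$ and $F_n$ by the central limit theorem and Donsker's theorem, because the rates are iid and independent of $N_n$. They carry over by (\ref{oracle}). \qed

\begin{remark}
In the model of Section~\ref{gamma}, fit a gamma distribution to the reported rates by maximum likelihood. The estimate is a smooth function of the averages of $\hat\lambda_k$ and $\log\hat\lambda_k$. For $c<1/2$ and every $\vartheta>0$, Theorem~\ref{clt} and the delta method give
\[
\sqrt n\,(\hat\vartheta_n-\vartheta)\inlawto N\Big(0,\ c^{-1}\big[\psi'(1+\vartheta)-(1+\vartheta)^{-1}\big]^{-1}\Big),
\]
where $\psi'$ is the trigamma function. Nothing changes at the long memory boundary $\vartheta=1$.
\end{remark}

\section{Sharpness of the threshold}\label{converse}

Consider any procedure that uses $\mathcal D=(\tau_i,X_i)_{i\le n}$, and possibly the true parameters, to produce a list of at most $Kn$ pairs $(t,z)$, where $K\ge1$. A shock with $1\le t_k\le n$ is \emph{found with accuracy $h$} if the list contains a pair $(t_k,z)$ with $|z-\lambda_k|\le h$.

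\begin{theorem}\label{impossible}
Let Assumption~\ref{ass} hold and let $c>1/2$. For every such procedure, every $n$ and every $h\in(0,1)$, the expected number of shocks found with accuracy $h$ is at most $CKn/\log(1/h)$.
\end{theorem}

\proof Fix $c_0\in(1/2,c)$. Colour the shocks independently, white with probability $c_0/c$ and red otherwise. Let $\mathcal R$ be the family of red triples $(t_k,a_k,\gamma_k)$. We show that the white shocks hide the red ones, in the sense that the mutual information satisfies
\begin{equation}\label{info}
I(\mathcal R;\mathcal D)\le Cn .
\end{equation}
We use that $I(U;V)$ is at most the expected relative entropy of the law of $V$ given $U$ with respect to any fixed reference law.

\emph{The returns.} The chain rule bounds $I(\mathcal R;\mathcal D)$ by $I(\mathcal R;\tau_1,\dots,\tau_n)$ plus the mutual information between all shocks and $(X_1,\dots,X_n)$. Given the shocks, the $X_i$ are independent normal variables with variances $\sigma^2Y_i$, where $Y_i=\int_{i-1}^i\tau(t)\,dt$. We have $E|X_1|<\infty$. The last shock before time $0$ alone shows that $E\log^-Y_1<\infty$. A product of Laplace laws as reference bounds the second term by $Cn$.

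\emph{The volumes.} Going backwards from $n$, let $\ell\ge1$ be the first number such that the last $\ell$ indices carry at least $\ell/2$ white shocks. These indices form a block. Continue backwards until there are $n$ blocks. Their lengths are iid with exponential tails, since $c_0>1/2$. By minimality of $\ell$, the first $j$ indices of a block carry at least $j/2$ white shocks. So its first $\lceil\ell/2\rceil$ white shocks satisfy (\ref{pattern}).

In a block of length $\ell$, call the first $\ell$ of the white coordinates $a_1,\gamma_1,a_2,\gamma_2,\dots$ \emph{free}. Let $\mathcal N$ be the sequence of white counts. Let $\mathcal G$ be generated by all counts and all coordinates that are not free. Let $\mathbf T$ be the vector of volumes on the $n$ blocks; it contains $\tau_1,\dots,\tau_n$.

Given $\mathcal G$, the vector $\mathbf T$ is a block triangular polynomial function of the free coordinates. In the notation of Appendix~\ref{appA}, the Jacobian determinant of one block is
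\[
\pm a_1\cdots a_N\,g_{2N+1}\quad(\ell=2N),\qquad \pm a_1\cdots a_N\,G_{t_{N+1}}(\gamma_{N+1})\quad(\ell=2N+1).
\]
By Lemmas~\ref{small} and~\ref{algebra} it is almost surely nonzero, and $\log^-$ of its modulus has conditional mean at most $C\ell^C$ given $\mathcal N$. By B\'ezout's theorem, applied block by block, a value of $\mathbf T$ has at most $\prod\ell^\ell$ regular preimages.

Suppose that $U$ has density $f$, and that a smooth map $\Psi$ is almost surely regular at $U$ and has at most $D$ regular preimages of each point. Then $\Psi(U)$ has a density $f_\Psi$, and
\[
E\log\frac{f_\Psi(\Psi(U))\,|\det\Psi'(U)|}{f(U)}\le\log D,
\]
because the left side is the entropy of $U$ given $\Psi(U)$. We apply this given $\mathcal G$. The density of the free coordinates is bounded by (\ref{dens}) and by the bound $1/(a\lambda)$ for the density of $a$ given $\gamma$. So the conditional density of $\mathbf T$ satisfies $E\log f(\mathbf T|\mathcal G)\le Cn$.

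Since $\mathcal R$ is independent of $\mathcal N$, a product of standard exponential laws as reference gives
\[
I(\mathcal R;\tau_1,\dots,\tau_n)\le I(\mathcal R;\mathbf T\,|\,\mathcal N)\le E\log f(\mathbf T|\mathcal G)+E\sum_{j\text{ in a block}}\tau_j .
\]
The variable $E[\tau_j|\mathcal N]$ is a constant plus a linear combination of Poisson counts with summable coefficients. It is therefore bounded in $L^2$. By the Cauchy-Schwarz inequality the last term is at most $C\sum_jP(j\text{ lies in a block})^{1/2}\le Cn$. This proves (\ref{info}).

\emph{Counting.} Let $A$ be the number of red shocks found. If $\mathcal R$ were independent of $\mathcal D$, then $A$ would be conditionally Poisson with mean at most $CKnh$. The Donsker-Varadhan inequality $E_P\varphi\le \mathrm{KL}(P\|P')+\log E_{P'}e^\varphi$, with $\varphi=A\log(1/h)$, gives
\[
\log(1/h)\,EA\le Cn+CKnh\,(h^{-1}-1)\le CKn .
\]
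The colours are independent of the shocks and the data. So the expected number of all shocks found is $EA/(1-c_0/c)$. \qed

\section{Conclusion and further developments}

Under Assumption~\ref{ass}, exact observations of the volume reveal the individual shocks when there are more than two observations per shock on average, and they do not when there are fewer. In the first case the mixing distribution is estimated as well as from the hidden rates in the sample period. The IBM estimates in \cite{HP} correspond to about $4.4$ shocks per day. At that intensity nine observations per day would satisfy $c<1/2$, while daily data would not.

Several questions remain open. We do not treat $c=1/2$, mixing distributions with atoms, or infinite activity. Theorem~\ref{impossible} concerns individual shocks and does not determine the best rate for $F$ when $c>1/2$. The estimator is defined by a nonconvex search, and we make no claim about its computational cost or its behaviour in small samples. For applications, the most useful extensions would be to measurement error and to volume integrated over each interval.

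\appendix
\section{Identification of a single cycle}\label{appA}
\subsection{Small values of polynomials}

We need a standard estimate of Cartan type.

\begin{lemma}\label{small}
Let $\Pi$ be a real polynomial in the iid variables $\gamma_1,\dots,\gamma_N$, of degree at most $d$ in each, with a coefficient of modulus at least one. For $0<h\le1$,
\[
P\big(|\Pi|<(h/4)^{Nd}\big)\le CNd\,h^{p/2}.
\]
\end{lemma}

\proof The density of $\gamma$ is at most $C/\gamma$. Hence, for all $z\in\mathbb C$,
\[
P(|\gamma-z|<h)\le P(\gamma<\sqrt h)+C\sqrt h\le Ch^{p/2}.
\]
If $\gamma\in[0,1]$ and $|\gamma-z|\ge h$, then $|\gamma-z|\ge(h/2)\max(1,|z|)$. The coefficients of a polynomial $b\prod_i(\gamma-z_i)$ of degree at most $d$ are bounded by $2^d|b|\prod_i\max(1,|z_i|)$. So at distance at least $h$ from its zeros, its modulus is at least $(h/4)^d$ times that of any coefficient. Now substitute the variables one at a time. \qed

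\subsection{The normal vector of a cycle}

Fix a pattern with $N$ shocks and put $\ell=2N+1$. Let $B$ be the $\ell\times2N$ matrix with columns $v(t_k,\gamma_k)$ and $\dot v(t_k,\gamma_k)$. Let $g_j$ be $(-1)^j$ times the determinant of $B$ without row $j$. Then $g$ is orthogonal to the columns of $B$. Hence, for $1\le t\le\ell$,
\begin{equation}\label{G}
G_t(z):=\langle g,v(t,z)\rangle=\sum_{j=t}^\ell g_jz^{j-t}=R_t(z)\prod_{k:\,t_k=t}(z-\gamma_k)^2,
\end{equation}
where $R_t$ is an integer polynomial in $\gamma_1,\dots,\gamma_N,z$. Primes on $G_t$ and $R_t$ denote derivatives in $z$.

\begin{lemma}\label{algebra}
The $g_j$ are nonzero integer polynomials, homogeneous of pairwise different degrees. For $N\ge1$ and each $t$ there are integer polynomials $U_t,V_t,D_t$ with
\[
U_tR_t+V_tR_t'=D_t,
\]
where $D_t\ne0$ does not depend on $z$. Their degrees are at most $CN^C$ and their coefficients are bounded by $\exp(CN^C)$.
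\end{lemma}

\proof Every nonzero term of $g_j$ has degree $\sum_{i\ne j}i-\sum_k(2t_k+1)$, which proves the homogeneity. It suffices to find one real point $(\gamma_1,\dots,\gamma_N)$ at which all $g_j$ are nonzero and all $R_t$ have only simple zeros. We can then take for $D_t$ the resultant of $R_t$ and $R_t'$, or $R_t$ itself if it has degree zero in $z$. The size bounds follow from the Sylvester determinant.

We use induction on $N$, the case $N=0$ being trivial. The first $N-1$ shocks form a pattern of length $q=2N-1$. Fix a point as required for this pattern, and denote the corresponding objects by $\bar g,\bar G_t,\bar R_t$. Let $\gamma_N=T\to\infty$.

We look for a vector $\tilde g$ orthogonal to the columns of $B$, with $\tilde g_q=1$, $\tilde g_{q+1}=b_1/T$ and $\tilde g_{q+2}=b_2/T^2$. Put
\[
\varphi_t(w)=\sum_{j\ge t}\tilde g_j(Tw)^{j-q}.
\]
The two equations for the last shock are $\varphi_{t_N}(1)=\varphi_{t_N}'(1)=0$. Since $t_N\le q$, they converge to $1+b_1+b_2=0$ and $b_1+2b_2=0$. The other equations converge to those for $\bar g/\bar g_q$. The limiting linear system in $(\tilde g_1,\dots,\tilde g_{q-1},b_1,b_2)$ is nonsingular, because $\bar g_q\ne0$. So for large $T$ the system is nonsingular, which means that $g_q\ne0$ and $\tilde g=g/g_q$. Moreover $\tilde g_j\to\bar g_j/\bar g_q$ for $j\le q$, and $(b_1,b_2)\to(-2,1)$. Thus all $g_j$ are nonzero.

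For $t>q$ the polynomial $G_t$ has degree at most one. For $t\le q$ we have $G_t/g_q\to\bar G_t/\bar g_q$ locally uniformly, and $\varphi_t(w)\to(w-1)^2$ near $w=1$. So $q-t$ zeros of $G_t$ converge to those of $\bar G_t$, and the other two are $T(1+o(1))$. The bounded zeros of $R_t$ converge to the simple zeros of $\bar R_t$, and are therefore simple. If $t=t_N$, the two large zeros equal $T$ and are divided out in (\ref{G}).

If $t\ne t_N$, let $i=\max(t,t_N)-1$. Then $\varphi_t=\varphi_{t_N}+\eta\chi$, where $\eta=\pm\tilde g_iT^{i-q}\ne0$ and $\chi(w)\to w^{i-q}$ near $1$. A multiple zero of $\varphi_t$ near $1$ would be a critical point of $\varphi_{t_N}/\chi$ with value $-\eta$. By Hurwitz's theorem this function has only one critical point near $1$. That point is $1$, where the value is $0$. So the two large zeros are simple. \qed

\subsection{Quantitative uniqueness}

\begin{lemma}\label{one}
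There is a constant $C$ with the following property. Let $\omega$ be a random cycle with a given pattern of $N$ shocks, let $u\ge\max(N,2)$, and put $M=\exp(u^C)$. With probability at least $1-e^{-u}$, both of the following hold.
\begin{itemize}
\item[(a)] All $a_k,\gamma_k,\lambda_k$ lie in $[1/M,M]$, and $|\xi|\le M|B\xi|$ for all $\xi\in\mathbb R^{2N}$.
\item[(b)] If $\omega'$ is any cycle with $N'\le N$ shocks and
\[
\delta:=\max_{j\le2N'+1}|S_j(\omega')-S_j(\omega)|\le1/M,
\]
then $\omega'$ has the same pattern as $\omega$, and $d_k\le M\delta$ for all $k$ after relabelling shocks with equal index.
\end{itemize}
\end{lemma}

\proof We may assume $N\ge1$. We write $\mm$ for numbers of the form $\exp(u^C)$, with $C$ changing from place to place. A product of $CN^C$ factors $\mm$ is again at most some $\mm$. We shall discard four events, each of probability at most $e^{-u}/4$.

\emph{Step 1: nondegeneracy and local uniqueness.} Let $\theta=(a_k,\gamma_k)_{k\le N}$. By (\ref{tail}) we may assume that $\theta$ lies in the box $\mathcal K$ given by $|\log a_k|\le Cu$ and $e^{-Cu}\le\lambda_k\le Cu$. By (\ref{dens}) the density of $\theta$ on $\mathcal K$ is at most $\mm$.

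By Lemmas~\ref{small} and~\ref{algebra} we may also assume that $|g_\ell|$, all $|D_t|$ and all $|\gamma_k-\gamma_l|$ with $k\neq l$ are at least $1/\mm$. By Cramer's rule the first $2N$ rows of $B$ then have an inverse of norm at most $\mm$, which gives (a). Also $|R_t|+|R_t'|\ge1/\mm$ on $[0,1]$. By (\ref{G}),
\begin{equation}\label{double}
|G_t(z)|+|G_t'(z)|\ge\mm^{-1}\min_{k:\,t_k=t}|z-\gamma_k|^{4N},\qquad 0\le z\le1,
\end{equation}
where an empty minimum is read as $1$.

Suppose that $\omega'$ has the same pattern as $\omega$ and that $|\gamma_k'-\gamma_k|\le h$ for all $k$. With $\xi=(a_k'-a_k,\,a_k'(\gamma_k'-\gamma_k))_k$, Taylor's formula gives
\[
|S(\omega')-S(\omega)-B\xi|\le\mm h|\xi| .
\]
If $h=1/\mm$ is small enough, then $|\xi|\le\mm\delta$. For large enough $M$ this gives $a_k'\ge a_k/2$ and $d_k\le\mm\delta$.

Fix such an $h$, with $1/h$ an integer and $h$ below the lower bound for $|\gamma_k-\gamma_l|$. Divide $[0,1]$ into open cells of length $h$, and call their endpoints grid points. For fixed $z$, the polynomial $G_t(z)$ has $g_t$ as a homogeneous part. By Lemma~\ref{small} we may therefore assume that
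\begin{equation}\label{grid}
|G_t(z)|\ge1/\mm\quad\text{and}\quad|\gamma_k-z|\ge1/\mm\qquad\text{for all }t,k\text{ and all grid points }z .
\end{equation}
It remains to show that, for each $k$, the cycle $\omega'$ has a shock with index $t_k$ in the cell of $\gamma_k$. These $N$ shocks are distinct, so they are all the shocks of $\omega'$, and the local argument applies.

\emph{Step 2: a small distance has a small gradient.} Fix $k$, a cell $I$, and a pattern with $N'\le N$ shocks and length $\ell'=2N'+1$. There are at most $\mm$ such choices. Let $\Sigma\subset\mathbb R^{\ell'}$ be the set of signals of cycles with this pattern that have no shock with index $t_k$ and $\gamma'\in I$. The set $\Sigma$ is closed, since amplitudes are bounded by the signal. It is Lebesgue null, since $2N'<\ell'$.

Let $0<y<1$; the numbers $\mm$ below do not depend on $y$. Write $S(\theta)$ for the first $\ell'$ coordinates of the true signal. By Fubini's theorem there is a vector $\zeta$ with $|\zeta|\le y/2$ such that the Lipschitz function
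\[
f(\theta)=\operatorname{dist}(S(\theta)+\zeta,\Sigma)
\]
is positive almost everywhere on $\mathcal K$.

Milnor \cite[Theorem~3]{Mil} shows that a subset of $\mathbb R^j$ defined by weak polynomial inequalities, with degrees summing to $d$, has at most $(d+2)^j$ connected components. On a segment in $\mathcal K$ parallel to an axis, each set $\{f\le y'\}$ is a projection of such a set, with $j\le2N+1$ and $d\le CN$. So it consists of at most $\mm$ intervals. Unless $y'$ is one of the countably many local maximum values on the segment, $f$ takes the value $y'$ only at endpoints of these intervals. By the coarea formula, the integral of $|f'|$ over the part of the segment where $f\le y$ is at most $\mm y$. Hence
\[
\int_{\mathcal K\cap\{f\le y\}}|\nabla f|\,d\theta\le\mm y .
\]
By Markov's inequality, outside an event of probability at most $\mm\sqrt y$ the following holds for all our choices: if $f(\theta)\le y$, then $f(\theta)>0$, $f$ is differentiable at $\theta$, and $|\nabla f(\theta)|\le\sqrt y$.

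\emph{Step 3: tangency is impossible.} Suppose that $\theta$ lies outside the exceptional events, that $\gamma_k\in I$, and that $\operatorname{dist}(S(\theta),\Sigma)\le y/2$. Then $f(\theta)\le y$. Let $\omega''$ attain the distance $f(\theta)$, and let $e$ be the unit vector in the direction $S(\theta)+\zeta-S(\omega'')$. Extend $e$ by zeros to $\mathbb R^\ell$.

The function $|S(\cdot)+\zeta-S(\omega'')|$ touches $f$ from above at $\theta$, so it has the same gradient there. The Jacobian of the signal is $B$ with the columns $\dot v$ multiplied by the amplitudes. Thus $|B^\top e|\le\mm\sqrt y$. The vector $e-(e_\ell/g_\ell)g$ has last coordinate zero and the same image under $B^\top$. Therefore
\begin{equation}\label{normal}
|e-(e_\ell/g_\ell)g|\le\mm\sqrt y .
\end{equation}
For small $y$ this forces $e_\ell\ne0$, and so $\ell'=\ell$.

Let $(t,a,z)$ be a shock of $\omega''$ with $a>0$. Minimality in $a$ gives $e\perp v(t,z)$, so $|G_t(z)|\le\mm\sqrt y$ by (\ref{normal}). For small $y$, (\ref{grid}) shows that $z$ is not a grid point. Then $z$ can be varied in both directions. This gives $e\perp\dot v(t,z)$ and $|G_t'(z)|\le\mm\sqrt y$. By (\ref{double}) there is a true shock $l$ with $t_l=t$ and $|z-\gamma_l|\le\mm y^{1/(8N)}$. For small $y$ we have $l\ne k$, by (\ref{grid}) and the definition of $\Sigma$.

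The amplitudes of $\omega''$ are at most $\mm$. So $S(\theta)$ lies within $\mm y^{1/(8N)}$ of the span of the $v(t_l,\gamma_l)$ with $l\ne k$. By (a) its distance from that span is at least $a_k/\mm\ge1/\mm$. A sufficiently small $y$ of the form $1/\mm$ makes this a contradiction and meets all the earlier requirements on $y$. Taking $M\ge2\ell/y$ completes the proof. \qed

\section{From one cycle to the whole sample}\label{appB}

Let $c<1/2$ and let $\omega$ be the Poisson configuration. Put $\Lambda=(\log m)^{C_1}$ with a large constant $C_1\ge4$. Apply Lemma~\ref{one} with $u=C\log m$, and use the Borel-Cantelli lemma. Almost surely, for all large $m$, each of the first $m$ cycles has length at most $C\log m\le\Lambda$ and has properties (a) and (b) with $M=e^\Lambda$.

We write $A\preceq A'$ for $|A|\le e^{C\Lambda}A'$. Thus $n_m\preceq1$, and $|v_j(t_k,\gamma_k)|+|\dot v_j(t_k,\gamma_k)|\preceq\gamma_k^{j-t_k}$ for $t_k\le j\le n_m$. Put
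\[
H=\Lambda^{20/p},\qquad L=\lceil H^2\Lambda^{-10}\rceil,\qquad\bar n=n_{m-L}.
\]
We call $(\bar n,n_m]$ the \emph{window}. It consists of $L$ cycles.

\subsection{Prediction of the linearized error}

The next lemma says that a linearized error which has been very small on the window so far is still small on the next cycle.

\begin{lemma}\label{predict}
Almost surely, for all large $m$, the following holds for every sequence
\[
y=\sum_{t_k\le n_{m-1}}\big(\xi_kv(t_k,\gamma_k)+\xi_k'\dot v(t_k,\gamma_k)\big)\qquad\text{with}\quad|\xi_k|+|\xi_k'|\le e^{\lambda_k(\bar n-t_k)^+/2}.
\]
If $|y_j|\le e^{-H}$ for $\bar n<j\le n_{m-1}$, then $|y_j|\le e^{-H/2}$ for $n_{m-1}<j\le n_m$.
\end{lemma}

\proof Number the cycles in the window by $i=1,\dots,L$. Let $N_i$, $B_i$ and $g^{(i)}$ be the number of shocks, the matrix and the normal vector of cycle $i$. Put $\kappa=H/L$ and $\sigma_i=e^{-\kappa i}$, so that $\sigma_L=e^{-H}$. Note that $\kappa\le H^{-1/2}$, and hence $\kappa^p\le\Lambda^{-10}$.

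\emph{Step 1: there are few slow shocks.} Call a shock \emph{slow} if $\lambda_k<\kappa$ and $\bar n-2H/\lambda_k<t_k\le n_m$. A slow shock satisfies $n_m-t_k\le3H\Lambda/\lambda_k$. For fixed $j$, the number of shocks with $\lambda_k<\kappa$ and $0\le j-t_k\le3H\Lambda/\lambda_k$ is Poisson. Its mean is at most
\[
CH\Lambda\,E[\lambda^{-1};\lambda<\kappa]\le CH\Lambda\kappa^p\le CH\Lambda^{-9}.
\]
Take a union bound over $j\le m\Lambda$ and use the Borel-Cantelli lemma. For large $m$ there are at most $H\Lambda^{-8}$ slow shocks.

Call a shock \emph{active} if it is slow or lies in the window. Any other shock with $t_k\le\bar n$ contributes $\preceq e^{-\lambda_k(\bar n-t_k)/2-\lambda_ki}\le\sigma_i$ to $y$ on cycle $i$.

\emph{Step 2: there are few cycles on which prediction is poor.} Given $\omega$, define an auxiliary Gaussian vector $\mathbf Y$ on the window. Give the vectors $v$ and $\dot v$ of each active shock independent centred normal coefficients with standard deviation $e^{\lambda_k(\bar n-t_k)^+/2}$, and sum them. Then add independent normal noise with standard deviation $\sigma_i$ at each index of cycle $i$. The covariance matrix is $\Gamma=AA^\top+D^2$, where $A$ holds the scaled vectors and the diagonal matrix $D$ holds the noise levels.

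Consider the contribution to $\mathbf Y$ on cycle $i$ of the active shocks that precede this cycle. Let $P_i$ be its conditional covariance matrix given $\mathbf Y$ on cycles $1,\dots,i-1$. Let $e_i$ be a measurably chosen unit eigenvector for its largest eigenvalue, and put $\pi_i^2=1+\|P_i\|/\sigma_i^2$. Then
\[
\det\Gamma=\prod_i\det(B_iB_i^\top+P_i+\sigma_i^2I)\ge\prod_i\det(B_iB_i^\top+\sigma_i^2\pi_i^2e_ie_i^\top)=\prod_i\sigma_i^2\pi_i^2\langle g^{(i)},e_i\rangle^2 .
\]
The vector $e_i$ depends only on the earlier cycles and on the length of cycle $i$. Condition on the earlier cycles and on the pattern of cycle $i$. By Lemma~\ref{algebra}, $\langle g^{(i)},e_i\rangle$ is then a polynomial in the $\gamma_k$ of cycle $i$ with a coefficient of modulus at least $(2N_i+1)^{-1/2}$. Apply Lemma~\ref{small} with $h=m^{-C}$, and the Borel-Cantelli lemma. For large $m$ we get $|\langle g^{(i)},e_i\rangle|\ge e^{-\Lambda}$ for all $i\le L$.

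In the other direction, Hadamard's inequality gives
\[
\det\Gamma=\det D^2\,\det(I+A^\top D^{-2}A)\le\prod_i\sigma_i^{2(2N_i+1)}\prod_{\mathbf a\text{ column of }A}\big(1+|D^{-1}\mathbf a|^2\big).
\]
A shock of cycle $i$ that is not slow has $\lambda_k\ge\kappa$, so each of its two factors is $\preceq\sigma_i^{-2}$. Each factor of a slow shock is $\preceq e^{2H}$. Comparing the two bounds for $\det\Gamma$, we obtain
\begin{equation}\label{budget}
\sum_{i\le L}\log\pi_i\le CL\Lambda^2+CH\cdot H\Lambda^{-8}\le CH^2\Lambda^{-8}.
\end{equation}

Call cycle $i$ \emph{bad} if $\pi_i>e^{H/10}$ or it contains a slow shock, and \emph{good} otherwise. Call a shock bad if it is slow or lies in a bad cycle. By (\ref{budget}) and Step 1 there are at most $CH\Lambda^{-8}$ bad cycles. So for large $m$ the numbers of bad cycles and of bad shocks are both at most $J=\lfloor H\Lambda^{-6}\rfloor$.

\emph{Step 3: the shocks that are not bad.} From here on the argument is deterministic. The prediction error with covariance $P_i$ is a linear function of the standardized normal variables, with operator norm $\|P_i\|^{1/2}$. Evaluate this function at the point where the coefficients are $\xi_k,\xi_k'$ and the noise is chosen to make $\mathbf Y$ vanish on cycles $1,\dots,i-1$. The prediction is zero at that point. By the hypotheses and Step 1, the standardized variables have norm $\preceq1$.

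Hence the shocks that precede cycle $i$ contribute $\preceq\sigma_i\pi_i$ to $y$ on cycle $i$. By property (a), the coefficients in a good cycle $i<L$ are $\preceq\sigma_ie^{H/10}$. The shocks of such a cycle have rates at least $\kappa$. So all shocks that are not bad together contribute $\preceq\sigma_ie^{H/10}$ on every cycle $i$. For $i\ge0.9L$ this is $\preceq e^{-0.8H}$.

\emph{Step 4: the bad shocks.} Since $J^2/L\to0$, there are $2J$ consecutive good cycles with $0.9L\le i<L$. Let $y^*$ be the contribution of the bad shocks that precede this stretch. On the stretch $y^*\preceq e^{-0.8H}$.

Counted from the start of the stretch, $y^*$ has a generating function $\Pi(z)/\prod_k(1-\gamma_kz)^2$. The denominator has degree $d\le2J$, and $\deg\Pi<d$. The coefficients of $\Pi$ are determined by the first $d$ values of $y^*$, so they are $\preceq2^de^{-0.8H}$. The $j$th coefficient of the reciprocal of the denominator is at most $(j+1)^d$. Thus $|y^*|\le e^{CJ\Lambda-0.8H}$ from the start of the stretch up to time $n_m$.

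Now take the bad cycles after the stretch, with $i<L$, in order. On each of them, property (a) bounds the new coefficients in terms of $y$ and the contributions already bounded. This increases the bound by a factor of at most $e^{C\Lambda}$, and there are at most $J$ such steps. On cycle $L$ we conclude that $|y_j|\le e^{CJ\Lambda-0.8H}$. Since $J\Lambda=o(H)$, this is at most $e^{-H/2}$. \qed

\subsection{Proof of Proposition~\ref{stab}}

We use induction on $m$. Suppose that the claim holds for the first $m-1$ cycles. If $\omega'$ does not complete an $m$th cycle by time $n$, then by the lexicographic condition neither does $\omega$, and we are done. Otherwise the $m$th cycle of $\omega'$ is no longer than that of $\omega$. So it has no more shocks, as property (b) requires.

Choose $m_0(\omega)$ so large that all statements made for large $m$, above and below, hold for $m\ge m_0$. Almost surely each cycle has property (b) with some finite $M$. Apply it successively to the first $m_0$ cycles. By continuity of the signal, a sufficiently small $\delta_0(\omega)\in(0,1]$ gives the claim for these cycles.

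Now let $m>m_0$ and write $r=r(n_m)$. For large $m$, $r$ exceeds any fixed power of $\log m$, and $(n_m-\bar n)r/n_m\to0$. Since $E\lambda^{-1-p}<\infty$, we have $\max_{t_k\le j}\lambda_k^{-1}=o(j^{1/(1+p)})$ almost surely. So for large $m$ all shocks with $t_k\le n_m$ have $\lambda_k\ge4r/n_m$. Also $r(t)\ge tr/n_m$ for $1\le t\le n_m$. It follows that
\begin{equation}\label{weights}
d_k\le e^{-r(t_k)}\le2e^{-r}e^{\lambda_k(\bar n-t_k)^+/4}\quad(t_k\le n_{m-1}),\qquad e^{-r(j)}\le2e^{-r}\quad(\bar n<j\le n_m).
\end{equation}

Let $\mathcal E$ be the difference between the signals of the first $m-1$ cycles of $\omega'$ and of $\omega$. Let $y$ be its linearization, with coefficients $\xi_k=a_k'-a_k$ and $\xi_k'=a_k(\gamma_k'-\gamma_k)$. By (\ref{dk}), $\lambda_k'=-\log\gamma_k'$ is at least $\lambda_k/2$. For $j$ in the window, Taylor's formula and (\ref{weights}) therefore give
\[
\mathcal E_j-y_j\preceq\sum_{t_k\le\min(j,n_{m-1})}d_k^2\,e^{-\lambda_k(j-t_k)/2}\preceq e^{-2r}.
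\]
For $\bar n<j\le n_{m-1}$ the hypothesis of the proposition gives $\mathcal E_j\preceq e^{-2r}$, and so $y_j\preceq e^{-2r}$. By (\ref{weights}), and because $r/H\to\infty$, Lemma~\ref{predict} applies to $e^{r-C\Lambda}y$ for a suitable $C$. We get $\mathcal E_j\preceq e^{-r-H/2}$ for $n_{m-1}<j\le n_m$.

The full signals differ by at most $4e^{-2r}$ on the $m$th cycle of $\omega'$. So the signals of the two $m$th cycles differ there by $\preceq e^{-r-H/2}$. By property (b) these cycles have the same pattern, and their shocks satisfy $d_k\preceq e^{-r-H/2}$. Finally $\min(a_k,\gamma_k,\gamma_k\lambda_k)\ge e^{-2\Lambda}$, $r\ge r(t_k)$ and $H/\Lambda\to\infty$. This gives (\ref{dk}) for cycle $m$ and completes the induction. \qed

\end{document}
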